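# Horizon-free investment with autoregressive prices and exponential utility: exactly half of the optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deák and Rásonyi solved the exponential utility problem for a Gaussian autoregressive price. Unless the price is a random walk, the optimal certainty equivalent grows like $\frac12T\log T$, but the optimal strategy depends on the horizon $T$. We prove that a single strategy can secure half of this at all large horizons, and no more. We also find the optimal term of order $T$ and an explicit strategy attaining it. For Gaussian moving average increments satisfying a summability condition, we determine the best horizon-free performance up to $O(T\log\log T)$ in terms of a Szegő integral. For prices fractionally integrated of order $d<1/2$, the fraction of the optimum that can be secured is $1/(2-2d)$.

**MSC (2020):** Primary 91G10; Secondary 93E20, 60G15.

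**Keywords:** exponential utility; unknown horizon; Gaussian autoregressive process; long memory; relative entropy

## 1 Introduction

A theorem on long-run investment may provide a good strategy for each horizon, or one strategy that is good at all large horizons. An investor who does not know when she will be evaluated needs the second kind. How much does she lose, and how does the loss depend on the memory of the price?

Deák and Rásonyi [2] obtained a theorem of the first kind for Gaussian autoregressive prices. Their investor's expected utility tends to zero superexponentially. Her positions are roughly proportional to the time remaining, so she must know the horizon. We determine how much of this result survives without that knowledge: superexponential decay does, but exactly half of the certainty equivalent is lost to first order.

The work [2] grew out of the study of asymptotic arbitrage [7, 15]. In [15] a single strategy achieves exponential decay, for certain power utilities and constrained portfolios. Dolinsky and Zuk [6] have since solved the fixed-horizon exponential problem for all nondegenerate Gaussian prices in discrete time. Further growth rates are given in [4] for fractional Brownian motion and in [5, 10, 12] for mean-reverting diffusions. The strategies in [4, 5, 6, 10, 12] are all designed for a given horizon. Random horizons with a prescribed law are treated in [1], and utilities designed to favour no horizon in [11]. We keep the utility fixed and assume no law for the horizon. We know of no earlier sharp result for this problem in the markets considered here.

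Our upper bounds on performance use the entropy duality of [3, 8], applied to a randomly stopped market. Randomizing the horizon is also a familiar device in online learning, see [14]. As in [10, 12], our explicit strategy is analysed through a time-dependent convex function of the price.

The rest of this section fixes the setting. The results are stated in Section 2 and proved in Section 3.

The market is frictionless, interest is zero, and all model parameters are known. Let $\varepsilon_1,\varepsilon_2,\dots$ be independent standard Gaussian variables. The price starts from a constant $X_0=z$, and we write $\Delta_t=X_t-X_{t-1}$. Our first model is that of [2]:

$$X_t=\alpha X_{t-1}+\sigma\varepsilon_t,\qquad \sigma>0,\quad \beta:=\alpha-1\neq0. \tag{1}$$

Stability is not assumed. Our second model allows general memory:

$$\Delta_t=m_t+\sum_{k=0}^{t-1}\psi_k\varepsilon_{t-k},\qquad \psi_0=1. \tag{2}$$

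Here the coefficients are real constants, and we assume that

$$\sum_{t\ge1}|m_t|<\infty,\qquad \sum_{j\ge1}\rho_j<\infty,\qquad\text{where }\rho_j:=\Big(\sum_{k\ge j}\psi_k^2\Big)^{1/2}. \tag{3}$$

Then $\psi\in\ell^1$, and we set $\Psi(\omega)=\sum_k\psi_k\omega^k$ for $|\omega|\le1$. Model (1) with $|\alpha|<1$ and $\sigma=1$ is a special case, with $\Psi(\omega)=(1-\omega)/(1-\alpha\omega)$.

A strategy is an infinite sequence $\phi=(\phi_t)_{t\geq1}$ in which $\phi_t$ is a real Borel function of $X_0,\dots,X_{t-1}$, or equivalently of $\varepsilon_1,\dots,\varepsilon_{t-1}$. Its gain and its certainty equivalent at time $T$ are

$$L_T^\phi=\sum_{t=1}^T\phi_t\Delta_t,\qquad c_T(\phi)=-\log\mathbb E e^{-L_T^\phi}\in[-\infty,\infty).$$

The value for a known horizon is $c_T^*=\sup_\phi c_T(\phi)$. In model (1), Theorem 2.1 of [2] gives

$$c_T^*=\frac12\sum_{i=0}^{T-1}\log(1+\beta^2i)+\frac{\beta^2z^2}{2\sigma^2}T=\frac T2\log\frac{\beta^2T}{e}+\frac{\beta^2z^2}{2\sigma^2}T+O(\log T). \tag{4}$$

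We study $c_T(\phi)$ as $T\to\infty$ with $\phi$ held fixed.

## 2 Results

**Theorem 2.1.** *Consider model (1) and put*

$$\ell(T)=\frac T4\log\frac{2\beta^2T}{\pi e^2}.$$

1. *Let $k_t=\sqrt{t/2}$ and $K_t=k_t+\sqrt{k_t}$. With $x=X_{t-1}/\sigma$, define*

   $$\bar\phi_t=\frac1\sigma\Big(\beta x-k_t\operatorname{erf}(|\beta|x)-\sqrt{k_t}\tanh x+\max\{-K_t,\min\{x,K_t\}\}\Big).$$

   *Then $c_T(\bar\phi)\ge\ell(T)-o(T)$.*

2. *Every strategy $\phi$ satisfies*

   $$\liminf_{T\to\infty}\frac{c_T(\phi)-\ell(T)}{T}\le0.$$

   *Consequently, $\max_\phi\liminf_{T}c_T(\phi)/c_T^*=1/2$.*

3. *Let $z=0$. If each $\phi_t$ is an affine function of the past prices and $c_t(\phi)>-\infty$ for all large $t$, then $c_T(\phi)\le T\log(1+|\beta|)+O(1)$.*

For model (2) and $N>0$, define

$$\Lambda(N)=\exp\Big(\frac1{2\pi}\int_{-\pi}^{\pi}\log\big(1+N|\Psi(e^{i\vartheta})|^2\big)\,d\vartheta\Big)-N.$$

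**Theorem 2.2.** *Consider model (2) under assumption (3).*

1. *There are a constant $C$ and a strategy $\phi$ with $|\phi_t|\le C\sqrt t$ such that, for all $T\ge3$,*

   $$c_T(\phi)\ge\frac T2\log\Lambda(T)-\frac T2\log\log T-CT.$$

2. *For each integer $t_0\ge0$ there are $C$ and $T_1$ with the following property. If $T\ge T_1$, $T\log T\le N\le T^2$, and a strategy $\phi$ satisfies $c_t(\phi)\ge-N$ for $t_0<t\le T$, then*

   $$c_T(\phi)\le\frac T2\log\Lambda(N)+CT.$$

3. *For every strategy $\phi$ there is $C$ such that*

   $$c_T(\phi)\le\frac T2\log\Lambda(T)+\frac T2\log\log T+CT$$

   *for infinitely many $T$. If $c_t(\phi)\ge-t\log t$ for all large $t$, the bound holds for all large $T$.*

**Corollary 2.3.** *Consider model (2) with $m\equiv0$.*

1. *If $\Psi(\omega)=(1-\omega)^{1-d}$ with $d<1/2$, so that the price is fractionally integrated of order $d$, then $c_T^*=(\frac12-d)T\log T+O(T)$ and*

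   $$\max_\phi\liminf_{T\to\infty}\frac{c_T(\phi)}{c_T^*}=\frac1{2-2d}.$$

2. *Under (3), every strategy satisfies $\liminf_T c_T(\phi)/(T\log T)\le1/2$. On the other hand, $\Psi(\omega)=\exp(1-(1-\omega)^{-1/2})$ satisfies (3) and has $c_T^*/(T\log T)\to\infty$.*

The factor $1/2$ has an informal explanation. A contrarian position of size $k$ adds about $\frac12\log k$ to the certainty equivalent in each period. Being evaluated while it is open costs about $k^2/2$. An investor who knows $T$ can take $k$ of order $T$ and unwind in time. Without this knowledge she can only afford $k$ of order $\sqrt T$.

The term of (4) that involves the initial price is lost entirely. The optimal strategies of [2] are linear, but part 3 of Theorem 2.1 shows that, for $z=0$, superlinear horizon-free growth needs a nonlinear strategy.

Part 2 of Theorem 2.2 shows what it costs to do better at one selected date. For stable autoregressions $\Lambda(N)\asymp\sqrt N$. Hence, for $1<p\le2$, keeping the earlier certainty equivalents above $-T^p$ forces $c_T(\phi)\le\frac p4T\log T+O(T)$.

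By Corollary 2.3, longer memory lowers the known-horizon value but raises the share of it that can be secured without knowing the horizon. Every share in $[0,1)$ occurs. In the generality of Theorem 2.2 our strategy is not explicit, and we do not determine the term of order $T\log\log T$.

## 3 Computations and proofs

Replacing $X$ by $X/\sigma$ and $\phi$ by $\sigma\phi$, we take $\sigma=1$. The letter $C$ denotes constants that may change from line to line.

We begin with randomly stopped markets. For an integer $M\geq1$, let $\Omega_M$ be the disjoint union of $\mathbb R^1,\dots,\mathbb R^M$. Its points are written $(\varepsilon_1,\dots,\varepsilon_\tau)$, where $1\le\tau\le M$. Prices and gains up to time $\tau$ are functions on $\Omega_M$. We put $\varepsilon_t=0$ for $t>\tau$, and let $\mathcal G_t$ be generated by $\varepsilon_s$ and $\mathbf 1_{\{\tau>s\}}$ for $s\le t$. Thus $\{\tau\ge t\}\in\mathcal G_{t-1}$.

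Let $\nu$ be the measure whose restriction to each $\mathbb R^t$ is standard Gaussian. A *scenario* is a probability $Q$ on $\Omega_M$ with a density $q$ with respect to $\nu$. We write $H(Q)=\mathbb E_Q\log q$. Since $\nu$ is finite, the negative part of $\log q$ is $Q$-integrable.

Let $f_t$ be the conditional Lebesgue density of $\varepsilon_t$ given $\mathcal G_{t-1}$, on $\{\tau\ge t\}$. The conditional probabilities of stopping and of continuing are at most one, so

$$H(Q)\le\mathbb E_Q\sum_{t\le\tau}\Big(\log f_t(\varepsilon_t)+\tfrac12\varepsilon_t^2+\tfrac12\log2\pi\Big). \tag{5}$$

**Lemma 3.1.** *Suppose that $H(Q)<\infty$ and that $(X_{t\wedge\tau})$ is a $Q$-martingale. If $c_t(\phi)>-\infty$ whenever $Q(\tau=t)>0$, then*

$$\mathbb E_Qc_\tau(\phi)\le H(Q)+\log M.$$

*Proof.* Put $G=c_\tau(\phi)-L_\tau^\phi-\log q$. The definition of $c_t$ gives $\mathbb E_Qe^G\le M$. So $G^+$ is integrable, and hence so is $(L_\tau^\phi)^-$. In finite discrete time, a martingale transform that starts at zero and whose terminal value has integrable negative part is a martingale [13, Theorems 1 and 2]. Therefore $\mathbb E_QL_\tau^\phi=0$. Jensen's inequality gives $\mathbb E_QG\le\log M$, which is the claim. ∎

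We now turn to model (1). Put

$$b=|\beta|,\qquad \kappa=\frac{2b}{\sqrt\pi},\qquad g(x)=\int_0^x\operatorname{erf}(by)\,dy.$$

The function $g$ is even and nonnegative, $g''(x)=\kappa e^{-b^2x^2}$, and $0\le|x|-g(x)\le C$. By Stirling's formula,

$$\ell(T)=\sum_{t=1}^T\Big(\tfrac12\log\big(\kappa\sqrt{t/2}\big)-\tfrac14\Big)+O(\log T). \tag{6}$$

With $k_t$ and $K_t$ as in Theorem 2.1, define

$$w_t(x)=k_tg(x)+\sqrt{k_t}\log\cosh x+\tfrac12(|x|-K_t)_+^2,$$

$$D_t(x,y)=w_t(y)-w_t(x)-w_t'(x)(y-x).$$

**Lemma 3.2.** *For every $t\ge1$ the quantity*

$$J_t:=\sup_{x\in\mathbb R}\frac{e^{-b^2x^2/2}}{\sqrt{2\pi}}\int_{\mathbb R}e^{-D_t(x,y)}\,dy$$

*is finite, and $J_t\le(1+o(1))(\kappa k_t)^{-1/2}$ as $t\to\infty$.*

*Proof.* We omit the index $t$. The function $w$ is convex and $w''\ge1$ outside $[-K,K]$. Hence $D(x,y)\ge\frac12(|y-x|-2K)_+^2$, and the integral is at most $4K+\sqrt{2\pi}$. This proves finiteness. It also shows that the supremum over $|x|>2b^{-1}\sqrt{\log k}$ is $O(1/k)$.

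Now let $|x|\le2b^{-1}\sqrt{\log k}$, and put

$$v=kg''(x)+\sqrt k\cosh^{-2}x,\qquad r=k^{-1/8}.$$

For large $k$ we have $v\ge\sqrt k\,e^{-2|x|}\ge k^{1/3}$. For $|y-x|\le r$,

$$\frac{g''(y)}{g''(x)}\ge e^{-b^2(2|x|r+r^2)},\qquad\frac{\cosh^2x}{\cosh^2y}\ge e^{-2r}.$$

Thus $w''\ge\tilde v$ almost everywhere on $[x-r,x+r]$, where $\tilde v=(1-o(1))v$ uniformly in $x$. By convexity, $D(x,y)\ge\frac12\tilde v|y-x|\min\{|y-x|,r\}$ for all $y$. Since $\tilde vr^2\to\infty$ uniformly,

$$\int e^{-D(x,y)}dy\le\sqrt{2\pi/\tilde v}+\frac4{\tilde vr}=(1+o(1))\sqrt{2\pi/v}.$$

The bound $v\ge\kappa ke^{-b^2x^2}$ completes the proof. ∎

*Proof of Theorem 2.1, part 1.* Let $u_t(x)=\frac12x^2-w_t(x)$, so that $u_0=0$. The function $\frac12x^2-\frac12(|x|-K)_+^2$ is at least $K|x|-K^2/2$, and its derivative in $K$ is at most $|x|$. Both $|x|-g(x)$ and $|x|-\log\cosh x$ are nonnegative and bounded. It follows that

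$$u_t\ge-K_t^2/2,\qquad u_t-u_{t-1}\le C(K_t-K_{t-1}). \tag{7}$$

When $X_{t-1}=x$, we have $\bar\phi_t=\alpha x-w_t'(x)$. Expanding the square gives

$$-\bar\phi_t(y-x)-\tfrac12(y-\alpha x)^2+u_t(y)=u_t(x)-\tfrac12b^2x^2-D_t(x,y).$$

Exponentiate and integrate in $y$. By (7), the numbers $S_t=\mathbb E\exp(-L_t^{\bar\phi}+u_t(X_t))$ satisfy $S_0=1$ and

$$S_t\le J_te^{C(K_t-K_{t-1})}S_{t-1}.$$

Using (7) once more,

$$c_T(\bar\phi)\ge-\sum_{t\le T}\log J_t-\tfrac12K_T^2-CK_T.$$

As $K_T^2/2=T/4+o(T)$, the claim follows from Lemma 3.2 and (6). ∎

*Proof of Theorem 2.1, part 2.* Suppose that $c_T(\phi)\ge\ell(T)+\eta T$ for all large $T$, where $\eta>0$. We construct scenarios that contradict Lemma 3.1.

Fix $0<\delta<\min\{1/10,\eta/7\}$ and $\theta=\frac12+5\delta$. In this proof only, let $k_t=\sqrt{\theta t}$. Choose $A\ge|z|+2$ with $g'(A-3/2)\ge1-\delta$. Let $\xi$ be a bounded random variable with mean zero, variance one, and differential entropy at least $\frac12\log(2\pi e)-\delta$. A rescaled truncated Gaussian will do. Let $\zeta$ be uniform on $[-\frac12,\frac12]$. The integer $t_0$ is chosen last, so large that the assumed bound on $c_T(\phi)$ and all the estimates below hold after time $t_0$.

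For $t\le t_0$, let $\Delta_t$ be uniform on $[-1/t_0,1/t_0]$. For $t>t_0$, given $X_{t-1}=x$, make one of the following steps with fresh randomness.

- **Interior step**, if $|x|\le A$. Set $\Delta_t=\xi/\sqrt{k_tg''(x)}$.
- **Boundary step**, if $|x|>A$. With probability $1/(k_t+1)$, set $\Delta_t=k_t\operatorname{sgn}x+\zeta$ and stop. Otherwise set $\Delta_t=-\operatorname{sgn}x+\zeta$.

Let $\bar\tau\le\infty$ be the time at which we stop. For $M>t_0$, let $Q$ be the scenario obtained with $\tau=\bar\tau\wedge M$. Every step has conditional mean zero. For large $t_0$, interior steps have length at most one, so $|X_t|\le A+1$ for $t<\bar\tau$. Put

$$n_M=\mathbb E_Q\tau,\qquad B_M=\mathbb E_Q\sum_{t_0<t\le\tau}k_t\mathbf 1_{\{|X_{t-1}|>A\}}.$$

We first bound $B_M$. Consider $W_t=k_tg(X_t)\mathbf 1_{\{\bar\tau>t\}}$. At an interior step, Taylor's formula shows that its conditional mean increment is $\frac12+O(k_t^{-1/2})\le\frac12+\delta$. At a boundary step we have $\mathbb Eg(x-\operatorname{sgn}x+\zeta)\le g(x)-(1-\delta)$. So the conditional mean increment is at most

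$$(k_t-k_{t-1})g(x)-(1-\delta)k_t\le-(1-2\delta)k_t.$$

Also $W_M\ge0$ and $W_{t_0}\le Ak_{t_0}\le\delta t_0\le\delta n_M$. Summing the increments gives $(1-2\delta)B_M\le(\frac12+2\delta)n_M$, whence

$$B_M\le(\tfrac12+4\delta)n_M. \tag{8}$$

Next we show that $n_M$ grows at least like a power of $M$. Since $t/(k_t+1)\le k_t/\theta$, we have $\mathbb E_Q[\bar\tau;\bar\tau\le M]\le B_M/\theta$. By (8),

$$M\,Q(\bar\tau>M)\ge n_M-B_M/\theta\ge\delta n_M.$$

Therefore $n_{M+1}=n_M+Q(\bar\tau>M)\ge(1+\delta/M)n_M$, and

$$n_M/\log M\to\infty. \tag{9}$$

Finally we estimate the entropy through (5). Here $\varepsilon_t=\Delta_t-\beta x$, whose conditional second moment is $\operatorname{var}(\Delta_t)+b^2x^2$. The conditional contribution of an interior step is at most

$$\tfrac12\log(k_tg''(x))-\tfrac12+\delta+\tfrac12b^2x^2+\frac1{2k_tg''(x)}\le\tfrac12\log(\kappa k_t)-\tfrac12+2\delta.$$

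At a boundary step, $f_t\le1$ and $\operatorname{var}(\Delta_t)=k_t+\frac1{12}$. For large $t_0$, its contribution is therefore at most $\frac12k_t+\frac12\log(\kappa k_t)-\frac12$. The first $t_0$ steps contribute a constant independent of $M$. Using (8), then (6) and $\frac14\log(2\theta)\le3\delta$, we get

$$H(Q)\le C+\mathbb E_Q\sum_{t\le\tau}\Big(\tfrac12\log(\kappa k_t)-\tfrac14+4\delta\Big)\le\mathbb E_Q\ell(\tau)+7\delta n_M+O(\log M).$$

As $\tau>t_0$, Lemma 3.1 yields $(\eta-7\delta)n_M\le O(\log M)$. This contradicts (9). The assertion about $c_T(\phi)/c_T^*$ now follows from part 1 and (4). ∎

*Proof of Theorem 2.1, part 3.* The constant terms of $\phi$ add to $L_t^\phi$ an odd function of $\varepsilon$, while the rest of $L_t^\phi$ is even. Since $\cosh\ge1$, removing the constant terms does not decrease $c_t$. So we may assume that $\phi$ is linear.

For large $t$, the probability $P_t$ on $\mathbb R^t$ proportional to $e^{-L_t^\phi}\mathbb P$ is centred Gaussian. Let $v_t$ be the variance of $X_t$ under $P_t$, and put $F_t=e^{2c_t(\phi)}$. Writing $\phi_{t+1}=\beta X_t+\chi$, we have

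$$-\phi_{t+1}\Delta_{t+1}-\tfrac12(\Delta_{t+1}-\beta X_t)^2=-\tfrac12b^2X_t^2+\tfrac12\chi^2-\tfrac12(\Delta_{t+1}+\chi)^2.$$

Thus $P_{t+1}$ arises from $P_t$ by two changes of measure, after which $X_{t+1}$ equals $X_t-\chi$ plus an independent standard Gaussian variable.

The first change, by $e^{-b^2X_t^2/2}$, multiplies the total mass by $(1+b^2v_t)^{-1/2}$. It gives $X_t$ the variance $p^2/b^2$, where $p\ge0$ and $p^2=b^2v_t/(1+b^2v_t)$. Let $r$ be the standard deviation of $\chi$ at this stage. Since $c_{t+1}(\phi)>-\infty$, we have $r<1$. The second change, by $e^{\chi^2/2}$, multiplies the mass by $(1-r^2)^{-1/2}$ and the variance of any linear form by at most $(1-r^2)^{-1}$. Hence

$$F_{t+1}=F_t(1+b^2v_t)(1-r^2),\qquad v_{t+1}\le1+\frac{(p/b+r)^2}{1-r^2}.$$

Using $2pr-r^2\le p^2$, we obtain

$$\begin{aligned}F_{t+1}(1+bv_{t+1})&\le F_t(1+b^2v_t)\big(1+b+p^2/b+2pr-r^2\big)\\&\le F_t(1+b)(1+b^2v_t+bv_t)\\&\le(1+b)^2F_t(1+bv_t).\end{aligned}$$

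So $F_T\le C(1+b)^{2T}$, as required. ∎

From now on we work in model (2) under assumption (3). We write $\|\cdot\|$ for the $\ell^2$ norm and $\psi*a$ for the convolution of sequences indexed by $k\ge0$.

**Lemma 3.3.** *We have*

$$\Lambda(N)=\min\Big\{\|a\|^2+N\sum_{k\ge1}(\psi*a)_k^2:\ a\in\ell^2,\ a_0=1\Big\}. \tag{10}$$

*In particular, $1\le\Lambda(N)\le1+CN$, and $\Lambda(sN)\le s\Lambda(N)$ for $s\ge1$. Moreover, there are sequences $(r_k)_{k\ge0}$ and $(u_k)_{k\ge1}$ with $\|r\|^2\le1$ and $\|u\|^2\le N$ such that*

$$\sqrt{\Lambda(N)}\,a_0=\sum_{k\ge0}r_ka_k+\sum_{k\ge1}u_k(\psi*a)_k\qquad\text{for all }a\in\ell^2. \tag{11}$$

*Proof.* For a positive, even, continuous weight $W$, Szegő's theorem [9, Chapter 3] states that

$$\min_{a\in\ell^2,\ a_0=1}\frac1{2\pi}\int_{-\pi}^\pi\Big|\sum_{k\ge0}a_ke^{ik\vartheta}\Big|^2W(\vartheta)\,d\vartheta=\exp\Big(\frac1{2\pi}\int_{-\pi}^\pi\log W(\vartheta)\,d\vartheta\Big).$$

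Take $W=1+N|\Psi|^2$. Parseval's identity and $(\psi*a)_0=1$ give (10), and the stated bounds on $\Lambda$ follow from (10).

If $a^*$ is the minimizer, the first-order condition reads

$$\sum_{k\ge0}a_k^*a_k+N\sum_{k\ge1}(\psi*a^*)_k(\psi*a)_k=\Lambda(N)a_0\qquad\text{for all }a\in\ell^2.$$

So (11) holds with $r=a^*/\sqrt{\Lambda(N)}$ and $u_k=N(\psi*a^*)_k/\sqrt{\Lambda(N)}$. These satisfy $\|r\|^2+\|u\|^2/N=1$. ∎

The next lemma is the main step towards the existence of a good strategy. For $2^j\le i<2^{j+1}$, $j\ge0$, put

$$N_i=\frac{2^j}{j+1},\qquad\lambda_i=\sqrt{\Lambda(N_i)}.$$

**Lemma 3.4.** *There are constants $A$ and $B$, depending only on the model, with the following property. For every $M$ and every scenario $Q$ with $q>0$ and $\mathbb E_Q\|\varepsilon\|^2<\infty$, some strategy with $|\phi_t|\le A\sqrt t$ satisfies*

$$H(Q)+\mathbb E_QL_\tau^\phi\ge\mathbb E_Q\sum_{t\le\tau}(\log\lambda_t-B).$$

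*Proof.* All expectations are under $Q$, and all constants depend only on the model. Put $n=\mathbb E\tau\ge1$ and $V=\mathbb E\|\varepsilon\|^2$.

Let $\mu_t=\mu_t(\varepsilon_1,\dots,\varepsilon_{t-1})$ be the conditional median of $\varepsilon_t$ given $\mathcal G_{t-1}$, on $\{\tau\ge t\}$. It is integrable, being bounded in absolute value by twice the conditional mean of $|\varepsilon_t|$. Set

$$\eta_t=\mathbf 1_{\{\tau\ge t\}}\operatorname{sgn}(\varepsilon_t-\mu_t).$$

The conditional laws have densities, so the $\eta_t$ are martingale differences. They satisfy $\eta_t^2=\mathbf 1_{\{\tau\ge t\}}$ and $\mathbb E\eta_t\varepsilon_t=\mathbb E[|\varepsilon_t-\mu_t|;\tau\ge t]$.

The function $\prod_{t\le\tau}\frac{\lambda_t}4e^{-\lambda_t|\varepsilon_t-\mu_t|}$ has Lebesgue integral $\sum_{t\le M}2^{-t}\le1$ over $\Omega_M$. By Jensen's inequality, its expected logarithm is at most that of the Lebesgue density of $Q$. Since $\log4-\frac12\log2\pi<1$, this gives

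$$H(Q)\ge\mathbb E\sum_{t\le\tau}\log\lambda_t-n+\frac V2-\sum_{i\le M}\lambda_i\mathbb E\eta_i\varepsilon_i. \tag{12}$$

It remains to bound the last sum.

For all $j\ge1$, let $Y_j=\sum_{k<j}\psi_k\varepsilon_{j-k}$. Then $\|Y\|\le C\|\varepsilon\|$, and $\Delta_j=m_j+Y_j$ for $j\le\tau$. Let $r^i,u^i$ be the sequences of Lemma 3.3 for $N=N_i$. Apply (11) to $a_k=\mathbb E\eta_i\varepsilon_{i+k}$. Since $\mathbb E\eta_i\varepsilon_l=0$ for $l<i$, we have $(\psi*a)_k=\mathbb E\eta_iY_{i+k}$. Summing over $i$ yields

$$\sum_i\lambda_i\mathbb E\eta_i\varepsilon_i=\mathbb E\sum_jR_j\varepsilon_j+\mathbb E\sum_jU_jY_j, \tag{13}$$

where

$$R_j=\sum_{i\le j}r^i_{j-i}\eta_i,\qquad U_j=\sum_{i<j}u^i_{j-i}\eta_i.$$

By orthogonality, $\mathbb E\|R\|^2\le\sum_iQ(\tau\ge i)=n$. So the first term on the right of (13) is at most $\sqrt{nV}$.

The sequence $u^i$ is the same for all $i$ in a dyadic block. Therefore

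$$\sum_{i<j}(u^i_{j-i})^2\le\sum_{2^l\le j}\frac{2^l}{l+1}\le\frac{C_1j}{\log(j+1)}.$$

The Azuma–Hoeffding inequality gives

$$Q(|U_j|>x)\le2\exp\Big(-\frac{x^2\log(j+1)}{2C_1j}\Big).$$

Take $A=\sqrt{6C_1}$, and let $\bar U_j$ be the point of $[-A\sqrt j,A\sqrt j]$ nearest to $U_j$. Integrating the tail bound gives $\mathbb E(U_j-\bar U_j)^2\le Cj^{-2}$. Hence

$$\mathbb E\sum_j|U_j-\bar U_j||Y_j|\le C\sqrt V\le C\sqrt{nV}. \tag{14}$$

On $\{\tau\ge j\}$, the variable $\bar U_j$ is a Borel function of $\varepsilon_1,\dots,\varepsilon_{j-1}$. Let $\phi_j$ be this function for $j\le M$, and let $\phi_j=0$ for $j>M$. As $m\in\ell^1$,

$$\mathbb E\sum_{j\le\tau}\bar U_jY_j\le\mathbb EL_\tau^\phi+Cn. \tag{15}$$

For $j>\tau$ we have $|Y_j|\le\rho_{j-\tau}\|\varepsilon\|$. The sequence $\rho$ is nonincreasing and summable, so $\rho_k\le C/k$. Use $|\bar U_j|\le A\sqrt{2\tau}$ for $\tau<j\le2\tau$, and the Cauchy–Schwarz inequality for $j>2\tau$. This gives

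$$\sum_{j>\tau}|\bar U_jY_j|\le C\|\varepsilon\|\Big(\sqrt\tau+\frac{\|U\|}{\sqrt\tau}\Big). \tag{16}$$

To bound $\|U\|$, let $U^{(t)}\in\ell^2$ be defined like $U$, but using only the terms with $i\le t$. This is a martingale, constant after $\tau$, whose $t$-th increment has squared norm at most $N_t\le t$. Put $G_0=0$ and $G_t=\|U^{(t)}\|^2/(t\wedge\tau)$. Then

$$\mathbb E[G_t\mid\mathcal G_{t-1}]\le G_{t-1}+\mathbf 1_{\{\tau\ge t\}}.$$

Hence $\mathbb E[\|U\|^2/\tau]=\mathbb EG_M\le n$, and the expectation of (16) is at most $C\sqrt{nV}$.

Combining (13)–(16), we obtain

$$\sum_i\lambda_i\mathbb E\eta_i\varepsilon_i\le\mathbb EL_\tau^\phi+Cn+C\sqrt{nV}\le\mathbb EL_\tau^\phi+\frac V2+C_2n.$$

By (12), the lemma holds with $B=C_2+1$. ∎

*Proof of Theorem 2.2, part 1.* Take $A$ and $B$ from Lemma 3.4, and let $y_t=\sum_{i\le t}(\log\lambda_i-B)$. Let $\Phi_A$ be the set of strategies with $|\phi_t|\le A\sqrt t$, and define

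$$Z_M(\phi)=\sum_{t=1}^Me^{y_t}\,\mathbb Ee^{-L_t^\phi}.$$

In the Hilbert space with squared norm $\sum_t2^{-t}\mathbb E\phi_t^2$, the set $\Phi_A$ is convex, closed and bounded, hence weakly compact. On this set $Z_M$ is convex and, by dominated convergence, continuous. It is therefore weakly lower semicontinuous and attains its minimum $Z$ at some $\phi^*$.

Consider the scenario with density $q=\exp(y_\tau-L_\tau^{\phi^*})/Z$. The positions are bounded up to time $M$, so $\varepsilon$ has all moments under $Q$. Differentiating $Z_M$ at $\phi^*$ along the segment towards any $\phi\in\Phi_A$ gives $\mathbb E_QL_\tau^\phi\le\mathbb E_QL_\tau^{\phi^*}$. With $\phi$ from Lemma 3.4,

$$-\log Z=H(Q)+\mathbb E_QL_\tau^{\phi^*}-\mathbb E_Qy_\tau\ge H(Q)+\mathbb E_QL_\tau^\phi-\mathbb E_Qy_\tau\ge0.$$

Thus the sets $\{\phi\in\Phi_A:Z_M(\phi)\le1\}$ are nonempty. They are weakly compact and decrease with $M$, so they have a common element. This strategy satisfies $c_T(\phi)\ge y_T$ for all $T$.

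Finally, for $i\le T$, Lemma 3.3 gives

$$\Lambda(N_i)\ge\frac{N_i}T\Lambda(T)\ge\frac{i\,\Lambda(T)}{2T(1+\log_2T)}.$$

Since $\sum_{i\le T}\log(i/T)\ge-T$, the stated bound follows. ∎

*Proof of Theorem 2.2, parts 2 and 3.* We construct a scenario with $M=T$. Let $a$ be the minimizer in (10) and put $s=\Lambda(N)^{-1/2}$. Let $\xi_1,\xi_2,\dots$ be independent and uniform on $[-1,1]$.

For $t\le t_0$, choose $\varepsilon_t$ so that $\Delta_t=\xi_t$, and do not stop. These $\varepsilon_t$ are bounded by a constant. So for $t>t_0$, the variables

$$m_t'=m_t+\sum_{j\le t_0}\psi_{t-j}\varepsilon_j$$

satisfy $|m_t'|\le\bar m_t$, where $\bar m$ is a deterministic summable sequence independent of $T$ and $N$. For $t>t_0$, define

$$\varepsilon_t^\circ=s\sum_{0\le k<t-t_0}a_k\xi_{t-k},\qquad d_t=m_t'+s\sum_{1\le k<t-t_0}(\psi*a)_k\xi_{t-k},\qquad h_t=\frac{1+T\bar m_t}N.$$

By (10), $\mathbb E(\varepsilon_t^\circ)^2\le1$ and $\mathbb Ed_t^2\le\bar m_t^2+1/N$. For large $T$,

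$$\sum_{t_0<t\le T}h_t\le\frac{CT}N\le\frac12.$$

At each time $t>t_0$, toss an independent coin. With probability $h_t$, set $\varepsilon_t=\varepsilon_t^\circ-d_t/h_t$ and stop. Otherwise set $\varepsilon_t=\varepsilon_t^\circ$. At time $T$, stop in either case. The increment $\Delta_t$ equals $s\xi_t+d_t-d_t/h_t$ in the first case and $s\xi_t+d_t$ in the second. So the stopped price is a martingale.

For $t>t_0$ we have $f_t\le1/(2s)$. Since $N\le T^2$, we also have

$$\mathbb E_Q\varepsilon_t^2\le2+2\,\mathbb Ed_t^2/h_t\le4+2T\bar m_t.$$

By (5), $H(Q)\le\frac T2\log\Lambda(N)+CT$.

Let $p=Q(\tau<T)$, so that $p\le CT/N\le1/2$. Lemma 3.1 gives

$$(1-p)c_T(\phi)-pN\le\frac T2\log\Lambda(N)+CT.$$

Here $pN\le CT$ and $(1-p)^{-1}\le1+2p$. Moreover $p\log\Lambda(N)\le C$, because $p\le C/\log T$ and $\Lambda(N)\le1+CT^2$. This proves part 2.

If $c_t(\phi)\ge-t\log t$ for all large $t$, apply part 2 with $N=T\log T$ and use $\Lambda(T\log T)\le\Lambda(T)\log T$. Otherwise $c_T(\phi)<0$ for infinitely many $T$, and the bound of part 3 is trivial for those $T$. ∎

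*Proof of Corollary 2.3.* For centred Gaussian increments with a nonsingular covariance matrix $\Sigma$, Corollary 1.3(I) of [6] states that

$$c_T^*=\frac12\log\Big(\det\Sigma\prod_{i=1}^T(\Sigma^{-1})_{ii}\Big).$$

Write $1/\Psi(\omega)=\sum_k\pi_k\omega^k$. In our model $\det\Sigma=1$ and $(\Sigma^{-1})_{ii}=\sum_{k\le T-i}\pi_k^2$. Hence

$$c_T^*=\frac12\sum_{n=1}^T\log\sum_{k<n}\pi_k^2. \tag{17}$$

In part 1, $|\psi_k|\le Ck^{d-2}$, so $\rho_j\le Cj^{d-3/2}$ and (3) holds. Also $\pi_k\sim k^{-d}/\Gamma(1-d)$, so (17) gives $c_T^*=(\frac12-d)T\log T+O(T)$. Since $\log|\Psi|$ integrates to zero on the unit circle, $\Lambda(N)=N(e^{I(N)}-1)$, where

$$I(N)=\frac1{2\pi}\int_{-\pi}^\pi\log\Big(1+\frac1{N|1-e^{i\vartheta}|^{2-2d}}\Big)d\vartheta\asymp N^{-1/(2-2d)}.$$

The last estimate follows from $|1-e^{i\vartheta}|\asymp|\vartheta|$ and a change of scale, because $\log(1+|x|^{2d-2})$ is integrable on $\mathbb R$. Thus $\Lambda(N)\asymp N^{(1-2d)/(2-2d)}$, and Theorem 2.2 gives the stated fraction.

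The first claim of part 2 follows from Theorem 2.2 and $\Lambda(T)\le1+CT$. For the example, note that $\operatorname{Re}(1-\omega)^{-1/2}\ge|1-\omega|^{-1/2}/\sqrt2$ in the unit disc. Each derivative of $\Psi$ is $\Psi$ times a polynomial in $(1-\omega)^{-1/2}$, and is therefore bounded there. So $\psi_k$ decays faster than any power of $k$, and (3) holds. On the other hand,

$$\frac1{\Psi(\omega)}=\frac1e\sum_{n\ge0}\frac{(1-\omega)^{-n/2}}{n!}.$$

Every summand has nonnegative Taylor coefficients, and for $n\ge1$ the $k$-th coefficient of the $n$-th summand is of order $k^{n/2-1}$. Hence $\pi_k$ grows faster than any power of $k$. By (17), $c_T^*/(T\log T)\to\infty$. ∎
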